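# Simultaneous Minimax Shrinkage of Gaussian Predictive Densities under α–divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single prior gives minimax Bayes predictive densities for several α-divergences, and possibly for several future covariances. The model is heteroskedastic Gaussian, with known covariances and dimension $n\ge3$. Each α lies below the value at which the uniform-prior predictive density ceases to exist. We first prove a converse to the superharmonic conditions of predictive shrinkage: for every minimax prior, a smoothed power of its marginal density is superharmonic, with exponent tending to $1/2$ as the smoothing scale grows. For a compact family of prediction problems, one exponent of a Bellman equation then decides whether there is a common dominating prior, a common admissible minimax prior, and a common proper minimax prior. All critical cases are included. Such priors exist for every collection of $k$ problems if and only if $n\ge k+1$, $n\ge4k-2$ and $n\ge\max(5,4k)$, respectively. In a fixed model of large dimension, one proper prior serves all $\alpha\in[-1,1]$ unless the future-to-past variance ratios are spread exponentially in $n$. With such a spread, the uniform prior can be the only common minimax prior.

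**MSC2020 subject classifications:** Primary 62C20; secondary 62C15, 35J60.

**Keywords:** predictive density, α-divergences, heteroskedasticity, minimaxity, admissibility, Bellman equation.

## 1 Introduction

A predictive density estimate (prde) is a distribution for future observations, computed from past ones. In Gaussian models the prde from the uniform prior is minimax, and shrinkage priors can improve on it. Under Kullback–Leibler (KL) loss, Komaki [18] proved this for the harmonic prior. George, Liang and Xu [13] gave general superharmonic conditions, Liang [21] found proper minimax priors in dimension at least five, and Brown, George and Xu [7] studied admissibility. Kobayashi and Komaki [17] and George and Xu [15] allowed non-proportional past and future covariances, using priors adapted to the future covariance.

For general α-divergences, Ghosh, Mergel and Datta [16] established a Stein effect in the homoskedastic model. Maruyama, Matsuda and Ohnishi [23] obtained it there for the harmonic prior, under conditions on α and the variances. L'Moudden and Marchand [22] improved plug-in densities for many α at once by expanding their variance. Asymptotic comparisons of priors with different past and future distributions appear in [19, 28].

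George, Mukherjee and Yano [14] took up α-divergence prediction under heteroskedasticity. They tuned a conjugate prior separately for each α, and found that the preferred shrinkage changes considerably with α. They also noted that they had no criterion for selecting α. This raises a basic question, since a prior is supposed to describe the parameter and not the loss. *Can one prior deliver the benefits of shrinkage without a commitment to α?*

We answer this question for exact minimaxity, admissibility and propriety. Each pair of a divergence and a future covariance determines an elliptic operator. Our central result, Theorem 3.3, shows that minimaxity forces the square root of the prior to be superharmonic for that operator at large scales. It assumes no symmetry or smoothness of the prior. To our knowledge it is new even for one homoskedastic KL problem. The superharmonic function it produces is the same for all problems under consideration, so it detects conflicts between them. We deduce a complete criterion for compact families of problems (Theorem 4.1), sharp dimensions for $k$ problems (Theorem 4.2), and the order of heteroskedasticity at which α can no longer be left unspecified (Theorem 4.3).

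The case $\alpha=1$ reduces to point estimation under quadratic loss. For one such loss, the dimensions three and five go back to Stein [26], Brown [5], Strawderman [27] and Berger [2]. Brown [6] and Shinozaki [24] studied improvement under a class of weighted losses. There, one estimator is judged by several losses, and the information inequality turns minimaxity into a differential inequality. In prediction, one prior generates a different rule for each problem, and the risk is a nonlocal, nonlinear functional of the marginal density. Extracting one differential inequality from these risks is the main work of this paper.

We use the fundamental solutions of Armstrong, Sirakov and Smart [1] and the matrix balancing theorem of Eldan, Nazarov and Peres [11]. Our bounds for $k$ problems are guided by the results of Peres, Popov and Sousi [12] on random walks that choose among several step distributions.

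## 2 Predictive Set-up

**Predictive Model.** Let $n\ge3$. We observe $X\sim N(\theta,\Sigma_p)$ and predict an independent $Y\sim N(\theta,\Sigma_f)$, where $\theta\in\mathbb R^n$. Both covariances are known and positive definite, and they need not commute. Write $r_1,\dots,r_n$ for the eigenvalues of $\Sigma_f\Sigma_p^{-1}$. Let $\phi(\cdot;\Gamma)$ be the $N(0,\Gamma)$ density and $P_\Gamma$ convolution with it, with $P_0$ the identity. Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $|v|_B^2=v^\top Bv$.

**Loss Function.** Set $b=(1-\alpha)/2$, $\bar b=1-b$ and
$$\lambda(z)=\frac{z^{\bar b}-1}{\bar b},\qquad \psi(z)=\frac{z-1-\lambda(z)}{b},$$
taking limits when $b\in\{0,1\}$. The function ψ is nonnegative and strictly convex. With $p_\theta=\phi(\cdot-\theta;\Sigma_f)$, the α-risk of a prde $\hat p$ is
$$\mathcal R(\theta,\hat p)=\iint\phi(x-\theta;\Sigma_p)\,p_\theta(y)\,\psi\!\left(\frac{\hat p(y|x)}{p_\theta(y)}\right)dy\,dx .$$
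This is the risk used in [14]. KL loss is $\alpha=-1$.

**Tasks.** The matrix $\Sigma_p$ is fixed throughout. A *task* is a pair $t=(\alpha,\Sigma_f)$ with $\alpha<\alpha_U=1+2\min_ir_i$. To it we attach the positive definite matrices and the operator
$$T=\Sigma_f+b\Sigma_p,\qquad B=\Sigma_pT^{-1}\Sigma_p,\qquad V=(\Sigma_p^{-1}+b\Sigma_f^{-1})^{-1},\qquad \mathcal L_tu=\operatorname{tr}(B\nabla^2u).$$
In the diagonal model of [14], $B=\operatorname{diag}\{\sigma_i^2/(r_i+b)\}$. Its shape depends on α unless all $r_i$ coincide. The symbol $\mathcal T$ always denotes a nonempty compact set of tasks.

**Bayes prdes.** A prior is a nonzero Borel measure π on $\mathbb R^n$. It is *uniform* if it is a multiple of Lebesgue measure, and *proper* if it is finite. Its Bayes prde is [9]
$$\hat p_\pi(y|x)\propto\Big\{\int p_\theta(y)^b\,\phi(x-\theta;\Sigma_p)\,\pi(d\theta)\Big\}^{1/b}$$
for $b\neq0$, and the $N(\mathbb E_\pi[\theta|x],\Sigma_f)$ density for $b=0$. We say that it is defined if $m=P_V\pi$ is finite everywhere and the normalizing integrals are finite.

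The uniform prior gives $\hat p_U(y|x)=\phi(y-x;T)$, whose risk is a constant $\mathcal R_U$. The Bayes risk of the prior $N(0,\tau\Sigma_p)$ is the same constant computed with $\tau\Sigma_p/(1+\tau)$ in place of $\Sigma_p$. Letting $\tau\to\infty$ shows that $\mathcal R_U$ is the minimax risk.

We call π *minimax for* $\mathcal T$ if, in every task of $\mathcal T$, the prde $\hat p_\pi$ is defined and has risk at most $\mathcal R_U$ for all θ. We call it *dominating* if all these inequalities are strict. Admissibility is always among all prdes.

Under $\hat p_U(\cdot|x)$, the vector $\zeta=\Sigma_pT^{-1}(y-x)$ has law $N(0,B)$. We write $E$ for expectation over ζ and define
$$\delta f(x,\zeta)=\int_0^1\zeta^\top\nabla f(x+sb\zeta)\,ds .$$
For $b\ne0$ this equals $\{f(x+b\zeta)-f(x)\}/b$.

**Lemma 2.1.** *If $\hat p_\pi$ is defined, then $\hat p_\pi=\rho\,\hat p_U$, where*
$$\rho=e^{S-\Lambda},\qquad S=\delta h,\qquad \Lambda(x)=\log Ee^{S(x,\zeta)},\qquad h=\log m .$$

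## 3 Risk Representation and Superharmonicity

The next two lemmas, like Lemma 2.1, are proved in Section 7.1.

**Lemma 3.1.** *Suppose $h$ is Lipschitz, and let $a=(\det\Sigma_f/\det T)^{\bar b/2}$. Then $\mathcal R(\theta,\hat p_\pi)-\mathcal R_U=a\,\mathcal D(\phi(\cdot-\theta;V))$, where*
$$\mathcal D(w)=\int w\,E\psi(\rho)\,dx-\int E[\delta w\cdot\lambda(\rho)]\,dx. \tag{3.1}$$
*In particular, the risk is bounded and continuous.*

**Lemma 3.2.** *If π is minimax for one task, then $\log P_\Gamma\pi$ is Lipschitz and $P_\Gamma\pi\asymp P_{\Gamma'}\pi$. Both statements hold uniformly for $\Gamma,\Gamma'$ in any compact set of positive definite matrices.*

Fix an even probability density $\mu\asymp\langle x\rangle^{-n-2}$ whose Fourier transform has compact support. For example, normalize $\langle\cdot\rangle^{-n-2}*g^2$, where $g\ne0$ is real and even with $\hat g\in C_c^\infty$. Put $\mu_L(x)=L^{-n}\mu(x/L)$. Given $\mathcal T$, fix a matrix $V_0$ such that $V_0\succ2V+b^2B$ in every task.

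**Theorem 3.3.** *Let π be non-uniform and minimax for $\mathcal T$, and let $H_L=\mu_L*\log P_{V_0}\pi$. There is a constant $C$, independent of $L$, such that for all large $L$ we have $|\nabla H_L|\le C/L$ and*
$$\mathcal L_t\exp\{(\tfrac12-C/L)H_L\}<0\quad\text{on }\mathbb R^n,\text{ for every }t\in\mathcal T.$$

The proof is in Section 7.2. It averages the risk against a positive weight that depends on the task. The weight is chosen so that the linear part of every averaged risk involves the same function $H_L$.

In the opposite direction, the square of a regular, strictly superharmonic function is a dominating prior after dilation. This is proved in Section 7.3.

**Theorem 3.4.** *Let $u>0$ be $C^2$, let $G=2\log u$, and let $0<\epsilon\le1$. Suppose that, for positive constants $c$ and $C$:*

**[A1]** *$|\nabla G|\le C\langle x\rangle^{-1}$, $|\nabla^2G|\le C\langle x\rangle^{-2}$, and $|\nabla^2G(x+z)-\nabla^2G(x)|\le C|z|^\epsilon\langle x\rangle^{-2-\epsilon}$ whenever $|z|\le\langle x\rangle/2$;*

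**[A2]** *$\mathcal L_tu\le-c\langle x\rangle^{-2-\epsilon}u$ for all $t\in\mathcal T$.*

*Then the prior with density $u(\theta/L)^2$ is dominating for $\mathcal T$ when $L$ is large.*

## 4 Theory Results

Consider the Bellman equation
$$\max_{t\in\mathcal T}\mathcal L_t\Phi=0\quad\text{in }\mathbb R^n\setminus\{0\}. \tag{4.1}$$
By [1, Theorem 3], it has a nonconstant viscosity solution that is bounded below near the origin and bounded above near infinity. This solution is unique up to positive multiples and additive constants. For a unique $\kappa=\kappa(\mathcal T)>-1$ it can be normalized so that, for all $\sigma>0$,
$$\Phi(\sigma x)=\sigma^{-\kappa}\Phi(x)\ \text{ and }\ \kappa\Phi>0\quad(\kappa\ne0),\qquad \Phi(\sigma x)=\Phi(x)-\log\sigma\quad(\kappa=0).$$
The operator is convex in the Hessian, so the Evans–Krylov theorem [8, Theorem 6.6] gives $\Phi\in C^{2,\epsilon}_{\rm loc}$ for some $\epsilon\in(0,1)$.

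For a single task, $\kappa=n-2$. By uniqueness, κ is unchanged by a linear change of coordinates, or by multiplying each matrix $B$ by a positive number. One may regard $\kappa+2$ as the effective dimension of the family.

**Theorem 4.1.** *Let $n\ge3$ and let $\mathcal T$ be a compact set of tasks.*

*(a) If $\kappa>0$, there is a dominating prior $\pi^*$ for $\mathcal T$ with density $\asymp\langle\theta\rangle^{-2\kappa}$. If $\kappa\le0$, only uniform priors are minimax for $\mathcal T$.*

*(b) If $\kappa\ge(n-2)/2$, then $\hat p_{\pi^*}$ is admissible in every task of $\mathcal T$. If $\kappa<(n-2)/2$, every prior that is minimax for $\mathcal T$ gives an inadmissible prde in every task of $\mathcal T$.*

*(c) If $\kappa>n/2$, then $\pi^*$ is proper. If $\kappa\le n/2$, no proper prior is minimax for $\mathcal T$.*

The proof occupies Sections 7.4 and 7.5. Although κ is defined implicitly, the worst case over $k$ tasks has an explicit answer.

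**Theorem 4.2.** *Fix $n\ge3$, $k\ge1$ and $\Sigma_p$. Every set of at most $k$ tasks has*

*(a) a dominating prior if and only if $n\ge k+1$;*

*(b) a minimax prior that gives an admissible prde in each task if and only if $n\ge4k-2$;*

*(c) a proper minimax prior if and only if $n\ge\max(5,4k)$.*

*Whenever a condition fails, there is a counterexample with a single $\Sigma_f$ and at most $k$ values of α, all in $(-1,1)$.*

**Table 1.** Least dimension $n\ge3$ that guarantees a common prior for $k$ tasks.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Dominating | 3 | 3 | 4 | 5 |
| Admissible minimax | 3 | 6 | 10 | 14 |
| Proper minimax | 5 | 8 | 12 | 16 |

Thus a change of divergence alone can cause a conflict. For a whole interval of divergences, the next result identifies the order of heteroskedasticity needed for this to happen.

**Theorem 4.3.** *Fix $\Sigma_p$ and $\Sigma_f$, and let $\Delta_r=\log(\max_ir_i/\min_ir_i)$.*

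*(a) Suppose $n\ge5$ and $\Delta_r<(n-4)^2/(32n)$. For every real $\alpha_0<1$, there is one proper prior that is dominating, and gives admissible prdes, for all $\alpha\in[\alpha_0,1]$.*

*(b) Suppose $n\ge3$ and $r_i=10^{-10i}$, so that $\Delta_r<24n$. Then only uniform priors are minimax for all $\alpha\in[-1,1]$.*

Assumption A1 of [14] keeps $\Delta_r$ bounded, so part (a) applies to that setting for all large $n$. Theorems 4.2 and 4.3 are proved in Section 7.6.

## 5 Examples

**One task.** Here $\kappa=n-2$. For arbitrary covariances and every $\alpha<\alpha_U$, an admissible Bayes prde therefore dominates $\hat p_U$ in every dimension $n\ge3$. A proper minimax prior exists for $n\ge5$, and none exists for $n=3$ or $4$. If $\Sigma_f$ is proportional to $\Sigma_p$, the same conclusions hold simultaneously over any compact set of $\alpha<\alpha_U$.

**Unspecified future design.** Fix α. Suppose the prior must be chosen knowing only that $r_-\Sigma_p\preceq\Sigma_f\preceq r_+\Sigma_p$, where $r_->0$ and $\alpha<1+2r_-$. Put $K=(r_++b)/(r_-+b)$. In coordinates with $\Sigma_p=I$, (4.1) is a Pucci equation, and $\kappa=(n-1)/K-1$ by [1, Corollary 3.5]. Dominating, admissible minimax and proper minimax priors exist exactly when
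$$K<n-1,\qquad K\le\frac{2(n-1)}n,\qquad K<\frac{2(n-1)}{n+2},$$
respectively. For KL loss with $n=10$ and $r_-=1$, these conditions read $r_+<17$, $r_+\le2.6$ and $r_+<2$. When $K\ge2$, a common admissible minimax prior exists in no dimension $n\ge3$.

## 6 Discussion and Future Work

The results determine when a common prior exists, but not how much risk it can save. The prior $\pi^*$ uses a large dilation, and we do not claim that it has the oracle properties sought in [14]. Combining simultaneous minimaxity with such properties remains open. So do the best constants in Theorem 4.3, the endpoint $\alpha=\alpha_U$, and unbounded ranges of α.

## 7 Proofs

The positive constants $c,C$ may change from line to line. They never depend on $L$, θ or the variables of integration. In Sections 7.2–7.4 they are uniform over $\mathcal T$. We write $\mathbb B(x,R)$ for a closed ball. Since $\frac d{ds}\psi(e^s)=s\int_0^1e^{(1-bu)s}du$, we have, uniformly for bounded $b$,
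$$\psi(e^s)=\tfrac12s^2e^{O(|s|)},\qquad \lambda(e^s)=s+\tfrac12\bar bs^2+O(|s|^3e^{C|s|}). \tag{7.1}$$

### 7.1 Proofs of Lemmas 2.1, 3.1 and 3.2

Diagonalizing the two covariances simultaneously and completing the square gives
$$\phi(x-\theta;\Sigma_p)\,p_\theta(y)^b=a\,\phi(x+b\zeta-\theta;V)\,\hat p_U(y|x)^b. \tag{7.2}$$
Integration against π proves Lemma 2.1 for $b\ne0$. For $b=0$ it follows from $\mathbb E_\pi[\theta|x]=x+\Sigma_p\nabla h(x)$.

If $h$ is Lipschitz, then
$$|S|\le C|\zeta|,\qquad|\Lambda|\le C. \tag{7.3}$$
Let $w=\phi(\cdot-\theta;V)$. For $b\ne0$, including $b=1$, (7.2) yields
$$\mathcal R(\theta,\hat p_\pi)-\mathcal R_U=-\frac ab\int E[w(x+b\zeta)\lambda(\rho)]\,dx .$$
Substituting $w(x+b\zeta)=w(x)+b\,\delta w$ and $E\lambda(\rho)=-bE\psi(\rho)$ gives (3.1).

For $b=0$, the loss is half the squared $\Sigma_f^{-1}$-error of the posterior mean. The risk difference is $\int(\frac12w|\nabla h|_B^2-\nabla w^\top B\nabla h)$, which is again (3.1). By (7.3), the integrals in (3.1) converge absolutely and are bounded by $C(\|w\|_1+\|\nabla w\|_1)$. This proves Lemma 3.1.

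For Lemma 3.2 we first find $R\ge1$ and a function $F$ with the following property:

(∗) $|F(\theta)-F(\theta')|\le C$ when $|\theta-\theta'|\le1$, and $h$ takes the value $F(\theta)$ somewhere in $\mathbb B(\theta,R)$.

If $b=0$, bounded risk gives $\int_{\mathbb B(\theta,2)}|\nabla h|^2\le C$. By the Poincaré inequality, the average of $h$ over $\mathbb B(\theta,1)$ satisfies (∗).

Let $b\ne0$. The risk is the ψ-divergence between the true law of $(X,Y)$ and the law with density $\phi(x-\theta;\Sigma_p)\hat p_\pi(y|x)$. Suppose they give $\mathbb B(\theta,R_0)^2$ the probabilities $1-\varepsilon$ and $p$, respectively. Jensen's inequality gives
$$(1-\varepsilon)\psi\Big(\frac p{1-\varepsilon}\Big)+\varepsilon\psi\Big(\frac{1-p}\varepsilon\Big)\le\mathcal R_U .$$
As $(\varepsilon,p)\to0$, the left side tends to $1/(b\bar b)>\mathcal R_U$ if $0<b<1$, and to infinity otherwise. Hence, for a large fixed $R_0$, we have $p\ge c$ for all θ. So for some $x\in\mathbb B(\theta,R_0)$, the density $\hat p_\pi(\cdot|x)$ gives mass at least $c$ to that ball.

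Under this density, $x+b\zeta$ has density proportional to $e^{h/b}\phi(\cdot-x;b^2B)$, and it lies in a fixed larger ball $\mathbb B(\theta,R)$ with probability at least $c$. Therefore
$$\int_{\mathbb B(\theta,R+1)}e^{h/b}\le C\int_{\mathbb B(\theta,R)}e^{h/b}.$$
Thus $b$ times the logarithm of the average of $e^{h/b}$ over $\mathbb B(\theta,R)$ satisfies (∗).

Now fix θ. The function $g(x)=h(x)-F(\theta)+\frac12|x-\theta|^2_{V^{-1}}$ is convex, being a log-Laplace transform plus an affine function. By (∗), $g\le C$ at some point within distance $R$ of each $\theta\pm5\sqrt nR\,e_i$. The convex hull of these points contains $\mathbb B(\theta,4R)$, so $g\le C$ on that ball.

Also $g(x_0)\ge0$ for some $x_0\in\mathbb B(\theta,R)$. Hence $g(x)\ge2g(x_0)-g(2x_0-x)\ge-C$ on $\mathbb B(\theta,R)$. Convexity now gives $|\nabla h(\theta)|=|\nabla g(\theta)|\le C$.

Finally, $\pi(\mathbb B(z,1))\le Cm(z)\le Ce^{C|z-x|}m(x)$. Summing over a covering by unit balls gives $P_\Gamma\pi+|\nabla P_\Gamma\pi|\le Cm$. It also shows that, for a large fixed $R_1$, at least half of the integral defining $m(x)$ comes from $\mathbb B(x,R_1)$. So $m(x)\le C\pi(\mathbb B(x,R_1))\le CP_\Gamma\pi(x)$. These bounds are uniform on compact sets of Γ. ∎

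### 7.2 Proof of Theorem 3.3

For $L\ge1$ and $j\le2$,
$$\mu_L(x+z)\le C\langle z\rangle^{n+2}\mu_L(x),\qquad|\nabla^j\mu_L|\le CL^{-j}\mu_L. \tag{7.4}$$
Moreover, if $K$ is a Fourier multiplier with a smooth, real, even symbol σ and $\sigma(0)=1$, then
$$|\nabla^j(K\mu_L-\mu_L)|\le CL^{-1-j}\mu_L. \tag{7.5}$$
To see these bounds, take $\vartheta\in C_c^\infty$ equal to one on the support of $\hat\mu$. Then $\mu=\check\vartheta*\mu$. Also, $K\mu_L-\mu_L$ is the dilation of $g*\mu$, where $\hat g=\{\sigma(\cdot/L)-1\}\vartheta$. Every Schwartz seminorm of $g$ is $O(1/L)$. The convolution of μ with a Schwartz function is bounded by μ times a fixed seminorm of that function, which proves the bounds. They are uniform over symbols whose derivatives are locally uniformly bounded.

Fix a task and a point θ, and write $\mathcal L=\mathcal L_t$. By Lemma 3.2, (7.3) holds uniformly over $\mathcal T$. Put
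$$\omega=\mu_L(\cdot-\theta),\qquad\|f\|^2=\int\omega f^2,\qquad\mathcal E=\int\omega\,E\psi(\rho)<\infty .$$

*Step 1: $\mathcal E$ controls the increments of $h$.* We have
$$S(x+b\zeta',\zeta)=S(x,\zeta+\zeta')-S(x,\zeta')=\log\rho(x,\zeta+\zeta')-\log\rho(x,\zeta').$$
For $|\zeta|\le1$, square this identity, integrate against ω, and average over $|\zeta'|\le1$. By (7.1), (7.3) and (7.4), we obtain $\|S(\cdot,\zeta)\|^2\le C\mathcal E$.

For general $\zeta\neq0$, let $J=\lceil|\zeta|\rceil$ and write $S(x,\zeta)=\sum_{j=0}^{J-1}S(x+jb\zeta/J,\zeta/J)$. This gives the first of the bounds
$$\|S(\cdot,\zeta)\|\le C\langle\zeta\rangle\langle b\zeta\rangle^{(n+2)/2}\sqrt{\mathcal E},\qquad\|h(\cdot+z)-h\|\le C\langle z\rangle^{(n+4)/2}\sqrt{\mathcal E}. \tag{7.6}$$
For $b\ne0$ the second follows from $h(x+z)-h(x)=bS(x,z/b)$, with a constant that stays bounded as $b\to0$. For $b=0$ it follows by integrating $\|\nabla h\|\le C\sqrt{\mathcal E}$ along a segment.

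If $\mathcal E=0$, then $h$ is constant, and uniqueness of Laplace transforms makes π uniform. Hence $\mathcal E>0$.

*Step 2: nonlinear remainders.* For a random variable $Z$ with exponential moments,
$$0\le\log Ee^Z-EZ\le E[Z^2e^{|Z|}],\qquad|\log Ee^Z|\le E[|Z|e^{|Z|}].$$
Apply these with $Z=S$, and use (7.3) and (7.6). For every fixed $C'$ we get
$$\int\omega\,|\Lambda-ES|\le C\mathcal E,\qquad\int\omega\,E[e^{C'|\zeta|}\log^2\rho]\le C\mathcal E. \tag{7.7}$$
Let $\Gamma=V_0-V$ and $h_0=\log P_{V_0}\pi=\log P_\Gamma e^h$. Now take $Z=h(x+z)-h(x)$ with $z\sim N(0,\Gamma)$, and note that $\nabla P_\Gamma h=\Gamma^{-1}E[zZ]$. This gives
$$\int\omega\,|h_0-P_\Gamma h|\le C\mathcal E,\qquad\|\nabla P_\Gamma h\|\le C\sqrt{\mathcal E}. \tag{7.8}$$

*Step 3: averaging the risk.* The operator $M=\int_0^1P_{2sb^2B}\,ds$ has a smooth positive symbol. Define
$$\tilde w=M^{-1}P_{V_0-2V}\,\omega,\qquad w=P_V\tilde w,\qquad\text{so that}\quad Mw=P_\Gamma\omega .$$
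By (7.5), both $\tilde w$ and $w$ equal $\omega\{1+O(1/L)\}$, and $|\nabla w|\le C\omega/L$. In particular, $\tilde w>0$ for large $L$. Integrating the minimax inequality against $\tilde w$ and using Lemma 3.1 gives $\mathcal D(w)\le0$.

By (7.4), $|\delta w|\le CL^{-1}\langle\zeta\rangle^{n+3}\omega$. By (7.1) and (7.7), we may therefore replace $\lambda(\rho)$ by $S-ES$ in (3.1) at a cost of $O(\mathcal E/L)$:
$$\mathcal D(w)=\mathcal E-\int\operatorname{Cov}(\delta w,\delta h)\,dx+O(\mathcal E/L).$$
For $b\ne0$, put $P=P_{b^2B}$. The covariance equals $b^{-2}\{P(wh)-Pw\cdot Ph\}$, and the heat equation gives $P^2-I=b^2\mathcal LM$. Hence
$$-\int\operatorname{Cov}(\delta w,\delta h)=\int h\,\mathcal LMw=\int(P_\Gamma h)\,\mathcal L\omega .$$
For $b=0$ the same identity is an integration by parts. All these integrals converge, because $h$ grows at most linearly and ω has a first moment. We conclude that
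$$(1-C/L)\mathcal E\le-\int(P_\Gamma h)\,\mathcal L\omega. \tag{7.9}$$

Integrating by parts and using (7.4) and (7.8), the right side of (7.9) is at most $C\sqrt{\mathcal E}/L$. By the same two displays, it also equals $-\mathcal LH_L(\theta)+O(\mathcal E/L^2)$. Therefore
$$\mathcal E\le C/L^2,\qquad\mathcal LH_L(\theta)\le-(1-C/L)\mathcal E. \tag{7.10}$$

*Step 4: the constant $1/2$.* Gaussian integration by parts gives $E[\zeta\log\rho]=E[\zeta S]=B\nabla P_{b^2B}h$. Let $\eta=\operatorname{sign}(\rho-1)\sqrt{2\psi(\rho)}$. By (7.1) and (7.3), $|\eta-\log\rho|\le Ce^{C|\zeta|}\log^2\rho$.

Put $\omega'=P_{\Gamma-b^2B}\,\omega=\omega\{1+O(1/L)\}$. Then (7.8) and (7.7) give
$$\nabla H_L(\theta)=\int\omega'\,\nabla P_{b^2B}h+O(\mathcal E/L)=\int\omega'B^{-1}E[\zeta\eta]+O(\mathcal E).$$
Bessel's inequality gives $|B^{-1}E[\zeta\eta]|_B^2\le E\eta^2=2E\psi(\rho)$. By Cauchy–Schwarz and $\mathcal E\le C/L^2$,
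$$|\nabla H_L(\theta)|_B\le(1+C/L)\sqrt{2\mathcal E}\le C/L .$$
Combine this with (7.10). For $\gamma_L=\frac12-C''/L$ and a large constant $C''$,
$$\mathcal LH_L+\gamma_L|\nabla H_L|_B^2\le-\mathcal E/L<0\quad\text{at }\theta .$$
The left side is $\gamma_L^{-1}e^{-\gamma_LH_L}\mathcal Le^{\gamma_LH_L}$. ∎

### 7.3 Proof of Theorem 3.4

Let $G_L=G(\cdot/L)$ with $L\ge1$. Fix θ and put
$$\ell=L\langle\theta/L\rangle,\qquad v=\nabla G_L(\theta)=O(\ell^{-1}),\qquad A=\nabla^2G_L(\theta)=O(\ell^{-2}).$$
By [A1], for all $z$,
$$\nabla G_L(\theta+z)=v+Az+O(\ell^{-2-\epsilon}\langle z\rangle^3).$$
For $|z|\le\ell/2$ this uses the Hölder bound, and otherwise it uses boundedness of $\nabla G_L$. Write $O^*(s)$ for a quantity bounded by $Cse^{C(|x-\theta|+|\zeta|)}$.

The vector $\nabla h(x)$ is the mean of $\nabla G_L(x+z)$ under the law proportional to $e^{G_L(x+z)}\phi(z;V)$. In particular, (7.3) holds. The density of this law relative to $N(0,V)$ is $1+O(\ell^{-1}e^{C(|x-\theta|+|z|)})$, so the mean of $z$ is $O^*(\ell^{-1})$. Consequently
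$$\nabla h(x)=v+A(x-\theta)+O^*(\ell^{-2-\epsilon}).$$
It follows that
$$S=\zeta^\top v+\zeta^\top A(x-\theta)+\tfrac b2\zeta^\top A\zeta+O^*(\ell^{-2-\epsilon}),\qquad\Lambda=\tfrac12|v|_B^2+\tfrac b2\operatorname{tr}(BA)+O^*(\ell^{-2-\epsilon}).$$
By (7.1) and (7.3), there is a polynomial $g$, not depending on $x$, such that
$$\psi(\rho)=\tfrac12(\zeta^\top v)^2+O^*(\ell^{-3}),\qquad\lambda(\rho)=\zeta^\top A(x-\theta)+g(\zeta)+O^*(\ell^{-2-\epsilon}).$$

For $w=\phi(\cdot-\theta;V)$ we have $\int\delta w\,dx=0$ and $\int(x-\theta)\,\delta w\,dx=-\zeta$. Hence
$$\mathcal D(w)=\tfrac12|v|_B^2+\operatorname{tr}(BA)+O(\ell^{-2-\epsilon})=\frac2{L^2}\frac{\mathcal L_tu}u(\theta/L)+O(\ell^{-2-\epsilon}).$$
By [A2] this is at most $(C-2cL^\epsilon)\ell^{-2-\epsilon}$. For large $L$ it is negative for all θ and all tasks. ∎

### 7.4 Proof of Theorem 4.1(a) and (c)

**Lemma 7.1.** *Let $u>0$ be $C^2$ on $\{|x|\ge R\}$, with $\mathcal L_tu\le0$ for all $t\in\mathcal T$. Put $u_R=\min_{|x|=R}u$. If $\kappa\le0$, then $u\ge u_R$. If $\kappa>0$, then $u(x)\ge c\,u_R(R/|x|)^\kappa$, where $c$ depends only on $\mathcal T$. In particular, if $u=O(|x|^{-s})$ along a ray for some $s>0$, then $\kappa\ge s$.*

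*Proof.* Choose $t(x)$ attaining the maximum in (4.1). The operator $\mathcal L_{t(x)}$ is uniformly elliptic, so the weak minimum principle applies to $u-\tau\Phi$ on annuli. If $\kappa>0$, take $\tau=\min_{|x|=R}u/\Phi$ and use $\Phi\to0$ at infinity. If $\kappa\le0$, then $u-\tau\Phi\to\infty$ for every $\tau>0$. Its minimum is therefore attained on $|x|=R$, and we let $\tau\downarrow0$. ∎

*Construction of $\pi^*$.* Let $\kappa>0$, and let ε be the Hölder exponent of $\nabla^2\Phi$. Choose a smooth nondecreasing χ on $(0,\infty)$ that equals $s-s^{1+\epsilon/\kappa}$ near zero, has $\chi''<0$ on $(0,1)$, and is constant on $[1,\infty)$.

The function $\chi(\Phi)$ is constant near the origin. Euler's identity gives $|\nabla\Phi|\ge\kappa\Phi/|x|$, so
$$\mathcal L_t\chi(\Phi)\le\chi''(\Phi)|\nabla\Phi|_B^2\le c\,\chi''(\Phi)\,\Phi^2|x|^{-2}\le0 .$$
This bound is negative where $\Phi<1$, and it is at most $-c\,\Phi|x|^{-2-\epsilon}$ for large $|x|$.

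Take a nonnegative $\varphi\in C_c^\infty$ that equals a constant minus $|x|^2$ near the compact set $\{\Phi\ge1\}\cup\{0\}$. For small $\tau>0$, the function $u=\chi(\Phi)+\tau\varphi$ satisfies [A2]. For large $|x|$ we have $\log u=\log\Phi+\log(1-\Phi^{\epsilon/\kappa})$, so homogeneity gives [A1]. Theorem 3.4 now provides a dominating prior $\pi^*=u(\cdot/L)^2\asymp\langle\theta\rangle^{-2\kappa}$. It is proper if $2\kappa>n$.

*Necessity in (a).* Let π be non-uniform and minimax for $\mathcal T$, and let $u_L=e^{\gamma_LH_L}$ be as in Section 7.2. If $\kappa\le0$, Lemma 7.1 shows that $u_L$ attains a global minimum. This contradicts $\mathcal L_tu_L<0$, so $\kappa>0$.

Since $h_0=\log P_{V_0}\pi$ is Lipschitz, $H_L-h_0$ is bounded for each fixed $L$. Lemma 7.1 and $\gamma_L\to1/2$ therefore give
$$P_{V_0}\pi(x)\ge c_s\langle x\rangle^{-s}\quad\text{for every }s>2\kappa. \tag{7.11}$$

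*Necessity in (c).* Suppose in addition that $2\kappa\le n$. By (7.11) with $s=n+\frac12$, we have $H_L(0)\ge-(n+\frac12)\log L-C$. Because $|\nabla H_L|\le C/L$, a bound of the same form holds on $|x|=L$. Also $\kappa/\gamma_L\le n+C/L$. Lemma 7.1 with $R=L$ gives
$$e^{H_L(x)}\ge cL^{-n-1/2}(L/|x|)^{n+C/L}\qquad(|x|\ge L).$$
By Jensen's inequality,
$$\pi(\mathbb R^n)=\int\mu_L*e^{h_0}\ge\int e^{H_L}\ge cL^{-n-1/2}L^{n+1}=c\sqrt L .$$
Since $L$ can be arbitrarily large, π is improper. ∎

### 7.5 Proof of Theorem 4.1(b)

We follow the classical route through Bayes risk differences, due to Blyth [3], Stein [25], Brown [5] and Brown and Hwang [4]. The nonlocal energy below is of the kind used by Eaton [10].

Fix a task and a prior π for which $h$ is Lipschitz. Let ν be a proper prior whose Bayes prde is defined, and mark its associated quantities by a superscript ν. For any prde $\hat q=\rho'\hat p_U$,
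$$\int\{\mathcal R(\theta,\hat q)-\mathcal R(\theta,\hat p_\nu)\}\,d\nu=a\int m^\nu e^{b\Lambda^\nu}E\big[\rho^\nu\psi(\rho'/\rho^\nu)\big]\,dx. \tag{7.12}$$
For $b\ne0$ this follows from (7.2) and $m^\nu(x+b\zeta)=m^\nu(x)e^{b\Lambda^\nu}(\rho^\nu)^b$. For $b=0$ it follows because the posterior mean of $\log p_\theta(y)$ differs from $\log\hat p_\nu(y|x)$ by a function of $x$ alone. Let $\operatorname{Reg}(\nu)$ denote the value of (7.12) at $\hat q=\hat p_\pi$, and put $f=(m^\nu/m)^{1/2}$.

*Admissibility.* Let $\pi=\pi^*$ and $2\kappa\ge n-2$. For $0<\tau\le1\le R$, take
$$\nu=e^{-g}\pi^*,\qquad g(\theta)=\tau\log\langle\theta\rangle+\langle\theta\rangle/R .$$
Then $|\nabla g(x)|\le\varepsilon(x):=\tau/\langle x\rangle+1/R$.

The law proportional to $\phi(x-\theta;V)\pi^*(\theta)$ has Gaussian tails about $x$, uniformly in $x$, because $\log\pi^*$ is Lipschitz. Under this law, $f^2(x)$ is the mean of $e^{-g}$, and $\nabla f^2=V^{-1}\operatorname{Cov}(\theta,e^{-g})$. Hence $f^2\asymp e^{-g}$ and $|\nabla\log f|\le C\varepsilon$, uniformly in τ and $R$.

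It follows that $|S^\nu-S|\le C\varepsilon(x)\langle\zeta\rangle^2$ and $|\Lambda^\nu-\Lambda|\le C\varepsilon(x)$, and that (7.3) holds for both priors. By (7.1) and (7.12),
$$\operatorname{Reg}(\nu)\le C\int\langle x\rangle^{2-n-\tau}e^{-\langle x\rangle/R}\big(\tau^2\langle x\rangle^{-2}+R^{-2}\big)dx\le C(\tau+R^{-\tau}).$$
This can be made arbitrarily small, while the density of ν stays bounded below on the unit ball.

If another prde dominated $\hat p_{\pi^*}$, strict convexity would give their average a strictly smaller risk than $\hat p_{\pi^*}$ at every θ. Then $\operatorname{Reg}(\nu)$ would be bounded away from zero. So $\hat p_{\pi^*}$ is admissible.

*Inadmissibility.* Let $2\kappa<n-2$, and let π be minimax for $\mathcal T$. By (7.11) and Lemma 3.2, $m\ge c\langle x\rangle^{-s}$ for some $0\le s<n-2$. This also holds if π is uniform. Let ν have finite support, so that $f$ tends to zero at infinity. We claim that
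$$\operatorname{Reg}(\nu)\ge c\,\mathcal Q(f),\qquad\mathcal Q(f)=\int\!\!\int_{|z|\le1}\langle x\rangle^{-s}\{f(x+z)-f(x)\}^2dz\,dx, \tag{7.13}$$
with $c$ independent of ν. For $b=0$ this follows from $\operatorname{Reg}(\nu)=2\int m|\nabla f|_B^2$.

For $b\ne0$, put $W=x+b\zeta$ and $N(u)=\{E[\rho f(W)^{2/u}]\}^u$. Then (7.12) becomes
$$\operatorname{Reg}(\nu)=a\int me^{b\Lambda}\,\frac{N(b)-N(1)}{b(1-b)}\,dx,$$
where the quotient means $-N'(1)$ at $b=1$. The quotient is at least $c_b\{N(1)-N(2)\}$. For $0<b\le2$ this holds because $N$ is convex on $(0,\infty)$, by Hölder's inequality. For $b>2$ or $b<0$ it holds because $N(b)\le N(2)$, by the power mean inequality.

Now $N(1)-N(2)$ is the variance of $f(W)$ under $\hat p_\pi(\cdot|x)$. By (7.3), the density of $W$ under this law is bounded below on $\mathbb B(x,2)$, uniformly in $x$. Writing the variance as a double integral gives (7.13).

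Let $\bar f$ be the convolution of $f$ with a smooth probability density supported in the unit ball. Then
$$\int\langle x\rangle^{-s}\big(|\nabla\bar f|^2+|\bar f-f|^2\big)\le C\mathcal Q(f).$$
For a unit vector $e$ and $r_0\ge1$, Cauchy–Schwarz gives
$$\bar f(r_0e)^2\le\int_1^\infty r^{s+1-n}dr\int_1^\infty|\nabla\bar f(re)|^2r^{n-1-s}dr,$$
and the first factor is finite. Hence $\int_{1\le|x|\le2}f^2\le C\mathcal Q(f)$. Consequently, for every finitely supported ν,
$$\operatorname{Reg}(\nu)\ge\int\gamma\,d\nu,\qquad\gamma(\theta)=c\int_{1\le|x|\le2}\frac{\phi(x-\theta;V)}{m(x)}\,dx>0. \tag{7.14}$$

It remains to construct a better prde. Put $\mathcal R_*=\mathcal R(\cdot,\hat p_\pi)-\gamma$, which is continuous, and let $(\theta_i)$ be dense in $\mathbb R^n$. Consider the vectors in $\mathbb R^j$ that lie above $(\mathcal R(\theta_i,\hat q))_{i\le j}$ for some prde $\hat q$. They form a nonempty convex subset of the nonnegative orthant.

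If $(\mathcal R_*(\theta_i))_{i\le j}$ were outside its closure, nonnegative weights would separate the two strictly. After a small perturbation the weights are positive, and they define a prior ν that violates (7.14). Hence there are prdes $\hat q_j$ with $\mathcal R(\theta_i,\hat q_j)\le\mathcal R_*(\theta_i)+1/j$ for $i\le j$.

By Komlós's theorem [20], an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Apply it to $\phi(x;\Sigma_p)\hat q_j(y|x)$, and average the terms numbered $J+1,\dots,2J$ of the subsequence. By convexity we may thus assume that $\hat q_j\to\hat q$ almost everywhere, with $\limsup_j\mathcal R(\theta_i,\hat q_j)\le\mathcal R_*(\theta_i)$ for each $i$. There are two cases.

- If $b\le0$, then ψ is superlinear, so the ratios $\hat q_j/p_{\theta_1}$ are uniformly integrable under $\theta_1$. Hence $\hat q$ is a prde, and Fatou's lemma gives $\mathcal R(\theta_i,\hat q)\le\mathcal R_*(\theta_i)$.
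- If $b>0$, the risk of $\hat q_j$ is $-b^{-1}\mathbb E_\theta\lambda(\hat q_j/p_\theta)$. Since $\lambda(z)^+=o(z)$ and $\mathbb E_\theta(\hat q_j/p_\theta)=1$, the positive parts are uniformly integrable. Fatou's lemma gives $-b^{-1}\mathbb E_{\theta_i}\lambda(\hat q/p_{\theta_i})\le\mathcal R_*(\theta_i)$. If $\hat q(\cdot|x)$ has mass less than one, add the missing mass as a multiple of $\hat p_U$. The inequality persists because λ is increasing.

Finally, $\mathcal R(\cdot,\hat q)$ is lower semicontinuous, by Fatou's lemma and $\psi\ge0$. Therefore $\mathcal R(\theta,\hat q)\le\mathcal R_*(\theta)<\mathcal R(\theta,\hat p_\pi)$ for all θ. ∎

### 7.6 Proofs of Theorems 4.2 and 4.3

By Theorem 4.1 it suffices to bound κ. After a linear change of coordinates, $\Sigma_p=I$.

*(i) If there are $k\le n-1$ tasks, then $\kappa>0$.* By [11, Theorem 1], for $n\ge3$ and any $n-1$ or fewer positive definite matrices $B_j$, there is a matrix $A$ with $\operatorname{tr}(A^\top B_jA)>2\lambda_{\max}(A^\top B_jA)$ for all $j$. The inequalities are strict, so $A$ may be taken invertible. With $y=A^\top x$,
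$$\mathcal L_j|y|^{-s}\le s|y|^{-s-2}\{(s+2)\lambda_{\max}(A^\top B_jA)-\operatorname{tr}(A^\top B_jA)\}\le0$$
for small $s>0$. Lemma 7.1 gives $\kappa\ge s$.

*(ii) If there are $k\ge2$ tasks and $n>2k$, then $\kappa>n-2k$.* This is a quantitative analogue of [12, Proposition 1.4]. Define
$$u(x)=\int_{(0,\infty)^k}\phi\Big(x;\sum_js_jB_j\Big)ds .$$
Since $n>2k$, this function is finite and smooth away from the origin. It is homogeneous of degree $2k-n$. The operator $\mathcal L_j$ acts on the integrand as $2\partial/\partial s_j$, so
$$\mathcal L_ju=-2\int_{(0,\infty)^{k-1}}\phi\Big(x;\sum_{i\ne j}s_iB_i\Big)ds<0 .$$
By compactness of the unit sphere, $\mathcal L_ju^{1+\tau}<0$ for all $j$ and some $\tau>0$. Lemma 7.1 gives $\kappa\ge(1+\tau)(n-2k)$.

For the upper bounds, let $k\le n$ and $q>1$, and partition the coordinates into nonempty blocks $I_1,\dots,I_k$. Let $\Sigma_f$ be diagonal, with $r_i=q^{-2l}$ for $i\in I_l$. Let task $j$ have $b=q^{-2j}$, so that its α lies in $(-1,1)$.

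Rescale the coordinates, and multiply each $B_j$ by a scalar, so that the entry $1/(r_i+b)$ becomes $2\sqrt{r_ib}/(r_i+b)$. With $\Delta_l$ the Laplacian in block $l$, the operators become
$$\mathcal L_j=\sum_{l=1}^k\frac2{q^{j-l}+q^{l-j}}\,\Delta_l. \tag{7.15}$$

*(iii) If $(n-2k)_+<s<n$, then $\kappa<s$ for suitable blocks and all large $q$.* Choose the blocks so that $\sum_l\min(|I_l|,2)=\min(n,2k)$. Suppose that $\kappa_q\ge s$ along a sequence $q\to\infty$.

The function $u_q=\Phi_q^{s/\kappa_q}$ is homogeneous of degree $-s$ and locally integrable. It satisfies $\mathcal L_ju_q\le0$ in distributions on all of $\mathbb R^n$. Indeed, with a function χ as in Section 7.4, it is the increasing limit of the $C^2$ supersolutions $J\chi(u_q/J)$ as $J\to\infty$.

Normalize $u_q$ so that its integral over $(-R,R)^n$ is $R^{n-s}$. A subsequence converges vaguely to a measure with the same masses on these cubes. Since $\mathcal L_j\to\Delta_j$, mollifying the limit gives a smooth, nonzero $u\ge0$ such that
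$$\Delta_ju\le0\ \text{ for all }j,\qquad\int_{(-R,R)^n}u=O(R^{n-s})\quad(R\to\infty).$$

For a nonnegative superharmonic function on $\mathbb R^d$, its integral over $\mathbb B(0,R)$ divided by $R^{\min(d,2)}$ is nondecreasing in $R$. For $d\le2$ this holds because the function is constant. For $d\ge3$ its spherical mean is a nonnegative concave function of $r^{2-d}$, so $r^{d-2}$ times the mean is nondecreasing, and the claim follows by integration.

Applying this one block at a time gives $\int_{(-R,R)^n}u\ge cR^{\min(n,2k)}$ for large $R$. This contradicts $s>(n-2k)_+$.

*(iv) If $k=n$, $I_l=\{l\}$ and $q=10^5$, then $\kappa\le0$.* As in [12, Theorem 1.5], we select the operator that favours the largest coordinate. We need a Lyapunov function that works uniformly in $n$. Put $\tau=10^{-4}$ and
$$\Psi=\sum_iQ_i^{1/4},\qquad Q_i(x)=\sum_l\tau^{|i-l|}x_l^2 .$$
Then
$$\partial_l^2Q_i^{1/4}=\tfrac12\tau^{|i-l|}Q_i^{-3/4}-\tfrac34\tau^{2|i-l|}x_l^2Q_i^{-7/4}.$$
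By homogeneity it suffices to consider a point with $|x_j|=\max_l|x_l|=1$. There $Q_i\ge\tau^{|i-j|}$ and $Q_j\le(1+\tau)/(1-\tau)$. Hence
$$\partial_j^2\Psi\le\tfrac12-\tfrac34\Big(\frac{1-\tau}{1+\tau}\Big)^{7/4}+\tfrac12\sum_{i\ne j}10^{-|i-j|}<-\tfrac18 .$$
For $l\ne j$, the triangle inequality gives
$$\partial_l^2\Psi\le\tfrac12\tau^{-3|l-j|/4}\sum_i\tau^{|i-l|/4}\le10^{3|l-j|}.$$
So by (7.15), $\mathcal L_j\Psi\le-\frac18+4\sum_{d\ge1}100^{-d}<0$ at this point.

If κ were positive, $\Phi+\Psi$ would tend to infinity both at the origin and at infinity, and would have a minimum in $\mathbb R^n\setminus\{0\}$. At that minimum $\mathcal L_j(\Phi+\Psi)<0$ for some $j$, which is impossible. This proves (iv), and with it Theorem 4.3(b).

*Proof of Theorem 4.2.* For one task, $\kappa=n-2$, and all three statements follow. Let $k\ge2$. Part (a) follows from (i) and (iv).

The conditions $n\ge4k-2$ and $n\ge4k$ are equivalent to $n-2k\ge(n-2)/2$ and $n-2k\ge n/2$. So (ii), together with the case of one task, gives sufficiency in (b) and (c). If the condition in (b) or (c) fails, apply (iii) with $\min(k,n)$ tasks and with $s=(n-2)/2$ or $s=n/2$, respectively. ∎

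*Proof of Theorem 4.3(a).* After a rotation, $B=\operatorname{diag}\{1/(r_i+b)\}$ with $b\ge0$. Cut the range of $\log r_i$ into $J$ intervals of equal length, and group the coordinates accordingly.

Consider a block $x_{(l)}$ of size $n_l$. Its entries of $B$ differ by a factor of at most $e^{\Delta_r/J}$, so their sum is at least $n_le^{-\Delta_r/J}$ times their maximum. With $s_l=(n_le^{-\Delta_r/J}-2)_+$, direct differentiation gives $\mathcal L_t\langle x_{(l)}\rangle^{-s_l}\le0$ for all $b\ge0$.

Since $B$ is diagonal, the product of these functions over the blocks is also a common supersolution. Along the ray through $(1,\dots,1)$ it decays with exponent
$$\sum_ls_l\ge n-n\Delta_r/J-2J .$$
For $J=\max\{1,\lceil(n\Delta_r/2)^{1/2}\rceil\}$, this is at least $n-2-(8n\Delta_r)^{1/2}$, which exceeds $n/2$ by hypothesis. Lemma 7.1 gives $\kappa>n/2$, and Theorem 4.1 completes the proof. ∎
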